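\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{\sc Theorem}
\newtheorem{coro}{\sc Corollary}
\newtheorem{lemm}{\sc Lemma}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1. }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\def\nh{\par\noindent\hangindent=0.45truecm\hangafter=1 }

\begin{document}

\begin{center}
{\bf\large Empirical likelihood for linear models with spatial errors:\\
dominant units, coverage accuracy and Bartlett correction}
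\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract }
The empirical likelihood ratio statistic of the spatial error model is known to be
asymptotically chi-squared if the innovations have more than four moments and the
weights have bounded row and column sums. We prove that four moments are enough, that
no smaller number is, and that column sums of order $n$ are allowed when the dominant
units are listed first. We then determine the accuracy of the approximation. Under the
usual conditions on the weights, and for innovations with all moments and a density
component, the distribution function of the statistic has an expansion in powers of
$n^{-1}$. An explicit, data-based Bartlett correction lowers the coverage error from
$O(n^{-1})$ to $O(n^{-2})$. Neither normality nor a mixing condition is assumed.

\medskip
\noindent{\it Short title:} Coverage accuracy of spatial empirical likelihood

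\section{Introduction}

Regression disturbances attached to neighbouring regions, or to linked members of a
network, are seldom independent. The spatial error model (SEM) describes their
dependence by
\begin{equation}\label{model}
Y_n=X_n\beta+u_{(n)},\qquad u_{(n)}=\rho W_nu_{(n)}+\ep_{(n)} .
\end{equation}
Here $Y_n$ holds the responses of $n$ units, $X_n=(x_1,\dots,x_n)^\tau$ is a fixed
$n\times k$ design with $k\ge1$, and $W_n$ is a known $n\times n$ weight matrix. The
innovations $\ep_{(n)}=(\ep_1,\dots,\ep_n)^\tau$ are i.i.d.\ with mean $0$ and variance
$\sigma^2$. The parameter $\theta=(\beta^\tau,\rho,\sigma^2)^\tau$ has dimension
$p=k+2$.

Qin (2018) applied the empirical likelihood (EL) of Owen (1990) to this model, after
writing the Gaussian score as a martingale in the manner of Kelejian and Prucha (2001).
His Theorem 1 states that the EL ratio statistic $\ell_n(\theta)$ tends in law to
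$\chi^2_p$. It assumes a moment of order above four, bounded regressors, and bounded
absolute row and column sums of $W_n$ and $(I_n-\rho W_n)^{-1}$. Jin and Lee (2019) and
Qin (2021) obtained chi-squared limits for larger spatial models under conditions of the
same kind. For quasi-likelihood and moment estimators, Pesaran and Yang (2021) and Lee,
Yang and Yu (2023) admit dominant units, the latter with column sums $O(n^\delta)$ for
any $\delta<1$.

These limit theorems give no rate for the coverage error, and the simulations of Qin
(2018) show marked undercoverage. With independent data the remedy is the Bartlett
correction of DiCiccio, Hall and Romano (1991). Mykland (1994, 1995, 1999) showed that
the algebra behind it extends to martingales through his dual likelihood. To obtain
coverage probabilities from that algebra one needs a valid Edgeworth expansion of a
distribution function. For spatial statistics, Robinson and Rossi (2014) and Jin and Lee
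(2015) have such expansions under normal errors. For other errors the latter use a
one-term martingale expansion. The theory of G\"otze and Hipp (1983) requires dependence
that decays with distance, which bounded row and column sums do not provide.

This article improves Qin's theorem in two directions, keeping his statistic. Theorem
\ref{t1} gives the chi-squared limit under four moments, shows that four is the least
possible order, and covers column sums of order $n$, where the score need not be
asymptotically normal. Theorems \ref{t2} and \ref{t3} give an expansion of the coverage
probability to every order and a feasible confidence region with error $O(n^{-2})$. To
our knowledge these are the first such results for EL in spatial autoregressions.

The higher order results rest on one observation. Polynomials in the innovations whose
coefficients are summable around each unit form a class that is closed under the
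resampling of one innovation and under integration by parts. The first operation gives a
differential equation for the characteristic function, in the spirit of Tikhomirov
(1980). The second, combined with a splitting of the error law as in Bally and
Caramellino (2016), gives its decay.

The results are stated in Section 2. Section 3 works out two examples, and Section 4
contains the proofs.

\section{Main Results}

Let $A_n=I_n-\rho W_n$ be nonsingular, and put $G_n=W_nA_n^{-1}$ and
$\tilde G_n=(G_n+G_n^\tau)/2=(\tilde g_{ij})$. Let $B_n=(b_1,\dots,b_n)^\tau$ be either
$A_nX_n$, which is what the Gaussian score gives, or $A_n^\tau X_n$, as printed in Qin
(2018). The theorems hold for both. With $\ep_{(n)}=A_n(Y_n-X_n\beta)$ and
$\eta_i=\ep_i^2-\sigma^2$, set
\[
\omega_i=\Big(b_i^\tau\ep_i,\ \ \tilde g_{ii}\eta_i+2\ep_i\sum_{j<i}\tilde g_{ij}\ep_j,
\ \ \eta_i\Big)^\tau .
\]
The statistic $\ell_n(\theta)$ is $-2$ times the supremum of $\sum\log(np_i)$ over
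probability vectors with $\sum p_i\omega_i=0$. By convex duality,
\begin{equation}\label{dual}
\ell_n(\theta)=2\sup\Big\{\sum_{i=1}^n\log(1+u^\tau\omega_i):\
1+u^\tau\omega_i>0\text{ for all }i\Big\}.
\end{equation}
It is unchanged when one nonsingular matrix is applied to all the $\omega_i$. In all
probability statements $\theta$ is the true value, so the $\omega_i$ are martingale
differences. Let $\Sigma_n=\Cov(\sum\omega_i)=\sum E\omega_i\omega_i^\tau$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and
Frobenius norms. Given an integer $0\le m<n$, partition
\[
Q=(q_{ij})=\tilde G_n-n^{-1}\tr(\tilde G_n)I_n
=\begin{pmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{pmatrix}
\]
so that $Q_{11}$ is $m\times m$, and let $q_*$ be the largest Euclidean norm of a row of
$Q_{21}$. Norms of empty blocks are zero. We use the following conditions.

\medskip
A1. The $\ep_i$ are i.i.d., with a law not depending on $n$, mean $0$, variance
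$\sigma^2>0$ and $E\ep_1^4<\infty$.

A2. The $x_i$, and the absolute row and column sums of $W_n$ and $A_n^{-1}$, are
uniformly bounded.

A3. The eigenvalues of $n^{-1}\Sigma_n$ are bounded away from $0$ and $\infty$.

A4. The law of $\ep_1$ is not carried by two points, $B_n$ has rank $k$, and for some
sequence $m=m_n$ we have $Q_{22}\ne0$ and
\begin{equation}\label{A4}
(m+1)\max_ib_i^\tau(B_n^\tau B_n)^{-1}b_i\to0,\quad
\frac{\|Q\|_F}{\|Q_{22}\|_F}=O(1),\quad
\frac{\|Q_{11}\|_F+q_*+\|Q_{22}\|}{\|Q_{22}\|_F}\to0 .
\end{equation}

A5. All moments of $\ep_1$ are finite, and its law dominates a positive multiple of
Lebesgue measure on some interval $[s_0,s_1]$, $s_0<s_1$.

\medskip
{\bf Remark 1. } Qin (2018) assumes A1--A3 and a moment of order above four. We show in
Section 4 that A1--A3 imply (\ref{A4}) with $m=0$. In that case (\ref{A4}) asks only for
vanishing leverages and $\|Q\|/\|Q\|_F\to0$, a spectral condition of the type of de Jong
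(1987). When $m>0$, the first $m$ units may be dominant. We treat their innovations as
common shocks (cf.\ Andrews, 2005).

\begin{theo}\label{t1}
(i) Assume A1, together with either A2 and A3, or A4. Then
$\ell_n(\theta)\tod\chi^2_p$.

(ii) There is a symmetric law, with $E|\ep_1|^q<\infty$ for all $0<q<4$, under which
$\ell_n(\theta)\to\infty$ in probability along a subsequence, whatever $X_n$ and $W_n$
are.
\end{theo}

\begin{coro}\label{c1}
Assume A1, with a law not carried by two points. Let $B_n=A_nX_n$ and
$\lambda_{\min}(B_n^\tau B_n)\ge cn$ for some $c>0$. Suppose that the $x_i$ and the
absolute row sums of $W_n$ and $A_n^{-1}$ are bounded. Number the units in decreasing
order of the absolute column sums of $G_n$. If $\|Q_{22}\|_F^2\ge cn$ for some
$m_n\to\infty$, then $\ell_n(\theta)\tod\chi^2_p$.
\end{coro}

The corollary puts no bound on column sums. Its last hypothesis says that the dominant
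units do not carry all the information about $\rho$.

We turn to accuracy. Let $w_i=(w_{i1},\dots,w_{ip})^\tau=(n^{-1}\Sigma_n)^{-1/2}\omega_i$
and
\[
\alpha_{abc}=\frac1n\sum_iEw_{ia}w_{ib}w_{ic},\quad
\gamma_{ab,c}=\frac1n\sum_{j<i}Ew_{ia}w_{ib}w_{jc},\quad
\pi_n=\frac1n\sum_{j<l<i}E(w_i^\tau w_j)(w_i^\tau w_l).
\]
Define $\kappa_n$ by
\begin{equation}\label{kappa}
p\kappa_n=\frac1{2n}\sum_iE|w_i|^4-\frac13\sum_{a,b,c}\alpha_{abc}^2
+\sum_{a,b,c}(\gamma_{ac,a}\gamma_{bc,b}+\gamma_{ac,b}\gamma_{bc,a})-2\pi_n .
\end{equation}
The first two terms are familiar from independent data, and the others come from the
dependence. Let $F_p$ and $f_p$ be the distribution function and density of $\chi^2_p$,
and put $F_p^{[j]}=\sum_{l=0}^j(-1)^{j-l}\binom jlF_{p+2l}$.

\begin{theo}\label{t2}
Assume A1--A3 and A5. For each integer $J\ge1$ there are bounded sequences
$a_{1n},\dots,a_{Jn}$ such that, uniformly in $x\ge0$,
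\begin{equation}\label{exp}
P\{\ell_n(\theta)\le x\}=F_p(x)+\sum_{j=1}^Jn^{-j}a_{jn}F_p^{[j]}(x)+O(n^{-J-1}).
\end{equation}
Moreover $\kappa_n=O(1)$ and, uniformly in $x\ge0$,
\begin{equation}\label{exp1}
P\{\ell_n(\theta)\le x\}=F_p(x)-n^{-1}\kappa_nxf_p(x)+O(n^{-2}).
\end{equation}
\end{theo}

For given $\theta$, $X_n$ and $W_n$, the number $\kappa_n$ is a known rational function
of $\mu=(\mu_3,\dots,\mu_8)$, where $\mu_j=E\ep_1^j$. Let $\hat\kappa_n(\theta)$ be its
value at $\hat\mu_j=n^{-1}\sum\ep_i^j$, with $\ep_{(n)}=A_n(Y_n-X_n\beta)$. If this value
is undefined or at most $-n$, put $\hat\kappa_n(\theta)=0$.

\begin{theo}\label{t3}
Assume A1--A3 and A5. Then
\[
\sup_{x\ge0}\Big|P\Big\{\frac{\ell_n(\theta)}{1+\hat\kappa_n(\theta)/n}\le x\Big\}
-F_p(x)\Big|=O(n^{-2}).
\]
\end{theo}

Thus, if $F_p(z_\alpha)=\alpha$, the confidence region
\[
\{\theta:\ \ell_n(\theta)\le z_\alpha(1+\hat\kappa_n(\theta)/n)\}
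\]
has coverage probability $\alpha+O(n^{-2})$.

\medskip
{\bf Remark 2. } Theorems \ref{t2} and \ref{t3} ask more of the error law than Theorem
\ref{t1} does, and we have not tried to minimize the number of moments in A5. Their
proofs use the model only through the representation (\ref{form}) below. They therefore
apply, at the true parameter, to any fixed number $p\ge2$ of estimating functions of that
form, such as those of models with a spatially lagged response.

\section{Examples}

Both examples are exact calculations with $\rho=0$, $\sigma^2=1$ and $X_n$ a column of
ones, so that $p=3$.

\medskip
{\it A dominant unit. } Let each unit $i\ge3$ give weight $1/2$ to unit $1$ and weight
$1/2$ to unit $i-1$, all other weights being zero. The first column of $W_n$ has sum
$(n-2)/2$. For $m=1$ we have $Q_{11}=0$, $q_*=1/4$, $\|Q_{22}\|\le1/2$ and
$\|Q\|_F^2=2\|Q_{22}\|_F^2=(n-2)/4$. Hence $\ell_n(\theta)\tod\chi^2_3$ for every law in
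A1 that is not carried by two points. The quadratic score, however, is
$\frac12\sum_{i\ge3}\ep_i(\ep_1+\ep_{i-1})$. Divided by $\sqrt n$, it tends in law to
$\frac12(1+\ep_1^2)^{1/2}$ times an independent standard normal variable, and this limit
is not normal.

\medskip
{\it Pairs. } Let $n$ be even, let units $2j-1$ and $2j$ give weight $1$ to each other
and to no other unit, and let the innovations be standard normal. If $(x,y)$ are the
innovations of a pair, its two vectors $w_i$ are
\[
\big(x,\ 0,\ (x^2-1)/\sqrt2\big)^\tau,\qquad
\big(y,\ \sqrt2xy,\ (y^2-1)/\sqrt2\big)^\tau .
\]
Their values of $E|w_i|^4$ are $28$ and $96$. Up to permutation, the nonzero
$\alpha_{abc}$ are $\alpha_{113}=\alpha_{223}=\sqrt2$ and $\alpha_{333}=2\sqrt2$, so
$\sum\alpha_{abc}^2=20$. The nonzero $\gamma_{ab,c}$ are
$\gamma_{12,1}=\gamma_{21,1}=1/\sqrt2$ and $\gamma_{22,3}=\sqrt2$, so the third sum in
(\ref{kappa}) is $1$. Independence of the pairs and the martingale property give
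$\pi_n=0$. Therefore
\[
\kappa_n=(31-20/3+1)/3=76/9 .
\]
The uncorrected $95\%$ region has coverage $0.95-c/n+O(n^{-2})$ with $c\approx1.48$, so
the rate $n^{-1}$ in Theorem \ref{t2} is attained. The formula for independent data gives
$73/9$ and would leave an error of order $n^{-1}$.

\section{Proofs}

Constants $c,C>0$ do not depend on $n$ and may change from line to line.

\subsection{The chi-squared limit}

We use the following form of the martingale central limit theorem (Hall and Heyde, 1980,
Theorem 2.23 and Corollary 3.1). Let $z_i$ be a martingale difference array in $R^p$ that
satisfies the conditional Lindeberg condition, and let the sum of its conditional
covariances tend in probability to a constant matrix $V$. Then $\sum z_i\tod N(0,V)$,
$\sum z_iz_i^\tau=V+o_p(1)$ and $\max|z_i|=o_p(1)$.

The first lemma is a case of Matsaev's inequality (see Gohberg and Krein, 1970).

\begin{lemm}\label{l1}
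If $L$ is real and strictly lower triangular and $M=L+L^\tau$, then
$\|L^\tau L\|_F\le4\|M\|\,\|M\|_F$.
\end{lemm}

\pf{Proof} Let $\|\cdot\|_4$ be the Schatten norm of order $4$. The matrix
$Y=(L-L^\tau)/\ii$ is Hermitian, and $\tr(M+\ii Y)^4=\tr(2L)^4=0$. Taking real parts and
using H\"older's inequality,
\[
\|M\|_4^4+\|Y\|_4^4=4\tr(M^2Y^2)+2\tr(MYMY)\le6\|M\|_4^2\|Y\|_4^2 .
\]
So $\|Y\|_4\le\sqrt6\|M\|_4$ and $\|L\|_4\le2\|M\|_4$. Finally,
$\|L^\tau L\|_F=\|L\|_4^2$ and $\|M\|_4^2\le\|M\|\,\|M\|_F$. \eop

\pf{Proof of Theorem \ref{t1}} (i) Under A2 and A3 the $b_i$ are bounded, and
$\sigma^2B_n^\tau B_n$ is a diagonal block of $\Sigma_n$, so the leverages are
$O(n^{-1})$. Also $\|Q\|\le C$, while A3 gives
$cn\le\Var(\ep_{(n)}^\tau Q\ep_{(n)})\le C\|Q\|_F^2$. Thus (\ref{A4}) holds with $m=0$,
and we may use (\ref{A4}) in both cases.

Replace $b_i$ by $(B_n^\tau B_n)^{-1/2}b_i$ and $Q$ by $Q/\|Q_{22}\|_F$, keeping the
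notation. By invariance, $\ell_n(\theta)$ can be computed from
\[
z_i=\Big(b_i^\tau\ep_i,\ \ q_{ii}\eta_i+2\ep_i\sum_{j<i}q_{ij}\ep_j,\ \
n^{-1/2}\eta_i\Big)^\tau .
\]
Since $\max|b_i|^2\ge k/n$, (\ref{A4}) gives $m/n\to0$ and
\begin{equation}\label{head}
\sum_{i\le m}E|z_i|^2\le C\big(m\max|b_i|^2+\|Q_{11}\|_F^2+m/n\big)\to0 .
\end{equation}
For $i>m$ write $2\sum_{j<i}q_{ij}\ep_j=v_i+\xi_i$, where $v_i$ collects the terms with
$j\le m$. The inequality $E(\sum a_j\ep_j)^4\le C(\sum a_j^2)^2$ yields
\begin{equation}\label{vxi}
E\sum_{i>m}(v_i^2+\xi_i^2)\le C,\qquad
E\sum_{i>m}(v_i^4+\xi_i^4)\le C(q_*^2+\|Q_{22}\|^2)\to0 .
\end{equation}

Suppose for the moment that $v=(v_i)_{i>m}$ is nonrandom, with $|v|\le K$ and
$\max|v_i|\to0$. Let $V(v)=\Cov(\sum_{i>m}z_i)$, a bounded matrix. We claim that
$\lambda_{\min}V(v)\ge c_K>0$ for large $n$. Under A2 and A3 this follows from A3, since
$m=0$ and the matrix taking $z_i$ to $\omega_i$ has norm $O(\sqrt n)$. Under A4 the
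covariance matrix of $(\ep_1,\eta_1)$ is nonsingular. So, for a unit vector
$l=(l_1^\tau,l_2,l_3)^\tau$,
\[
l^\tau V(v)l\ge c\sum_{i>m}(l_1^\tau b_i+l_2v_i)^2
+c\Big\{\sum_{i>m}(l_2q_{ii}+n^{-1/2}l_3)^2+l_2^2\sum_{i,j>m,\ i\ne j}q_{ij}^2\Big\}.
\]
As $\tr Q=0$, we have $|\sum_{i>m}q_{ii}|\le\sqrt m\|Q_{11}\|_F$, and the expression in
braces is $l_2^2+l_3^2+o(1)$. The first sum is nonnegative and at least
$|l_1|^2/2-K^2l_2^2-o(1)$. This proves the claim.

Next, $|z_i|\le t_i(|\ep_i|+|\eta_i|)$, where
$t_i=|b_i|+|v_i|+|\xi_i|+|q_{ii}|+n^{-1/2}$ is predictable. By (\ref{A4}) and
(\ref{vxi}), $\max_{i>m}t_i=o_p(1)$ and $\sum_{i>m}t_i^2=O_p(1)$. Since $\ep_1$ and
$\eta_1$ are square integrable, the conditional Lindeberg condition holds. The only
random terms in the sum of the conditional covariances are $\sigma^2|\xi|^2$ and linear
forms $a^\tau\xi$ with $a$ nonrandom and $|a|\le C$. Now $\xi=2L(\ep_i)_{i>m}$, where $L$
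is the strictly lower triangular part of $Q_{22}$. Lemma \ref{l1} gives
$\|L^\tau L\|_F\le8\|Q_{22}\|\to0$, so
\[
\Var|\xi|^2\le C\|L^\tau L\|_F^2\to0,\qquad\Var(a^\tau\xi)\le C\|L^\tau L\|_F\to0 .
\]
The martingale theorem, applied along subsequences on which $V(v)$ converges, gives
\begin{equation}\label{three}
V(v)^{-1/2}\sum_{i>m}z_i\tod N(0,I_p),\quad
\sum_{i>m}z_iz_i^\tau=V(v)+o_p(1),\quad\max_{i>m}|z_i|=o_p(1).
\end{equation}

The actual $v$ is independent of $(\ep_i)_{i>m}$. By (\ref{vxi}) there are
$\delta_n\to0$ such that $|v|\le K$ and $\max|v_i|\le\delta_n$ with probability at least
$1-CK^{-2}-o(1)$. We proved (\ref{three}) for every nonrandom sequence in these sets, so
it holds uniformly over them. Condition on $v$ and let $K\to\infty$. Then (\ref{three})
holds for the actual $v$, and $V(v)$ and its inverse are $O_p(1)$. By (\ref{head}), the
range $i>m$ in (\ref{three}) can be extended to all $i$. Hence, uniformly on bounded sets
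of $u$,
\[
2\sum\log(1+u^\tau z_i)=2u^\tau\sum z_i-u^\tau V(v)u+o_p(1).
\]
The left side is concave in $u$, so
$\ell_n(\theta)=|V(v)^{-1/2}\sum z_i|^2+o_p(1)\tod\chi^2_p$.

(ii) Let $a_j=2^{2^j}$ and $p_j=j!/a_j^2$ for $j\ge1$. Let $\ep_1$ be symmetric, with
$P(\ep_1^2=a_j)=p_j$ and the remaining mass at $0$. All moments of order below four are
finite. Take $n=\lfloor1/(p_j\sqrt j)\rfloor$ and
$u=-\{n(j-1)!\}^{-1/2}\sim-j^{3/4}/a_j$. Put
$\eta_i^*=\ep_i^21(\ep_i^2<a_j)-\sigma^2$. With probability at least $1-2/\sqrt j$ we
have $\eta_i=\eta_i^*$ for all $i\le n$. Further,
\[
E\eta_1^*\le-a_jp_j,\qquad E\eta_1^{*2}\le C(j-1)!,\qquad
|u\eta_i^*|\le|u|(a_{j-1}+\sigma^2)\to0 .
\]
So $\sum u\eta_i^*$ has bounded variance and mean at least $(1+o(1))j^{1/4}$, while
$\sum(u\eta_i^*)^2=O_p(1)$. Use the multiplier $(0,\dots,0,u)^\tau$ in (\ref{dual}), and
$\log(1+x)\ge x-x^2$ for $|x|\le1/2$. It follows that $\ell_n(\theta)\to\infty$ in
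probability as $j\to\infty$. \eop

\pf{Proof of Corollary \ref{c1}} Lowering $m$ does not decrease $\|Q_{22}\|_F$, so we may
assume that $m\to\infty$ and $m=o(n)$. The leverages are $O(n^{-1})$. The absolute row
sums of $G_n$ are bounded, whence $|\tr G_n|\le Cn$, $\|Q\|_F^2\le Cn$ and
$\|Q_{11}\|_F^2\le Cm$. The absolute column sums of $G_n$ add up to at most $Cn$, so each
one after the $m$th is at most $Cn/m$. The squared spectral norm of a matrix is at most
the product of its largest absolute row and column sums. Applied to submatrices of $G_n$,
this gives $q_*^2+\|Q_{22}\|^2\le Cn/m=o(n)$. Thus A4 holds. \eop

\subsection{An Edgeworth expansion}

From now on A1--A3 and A5 are in force, and $h=n^{-1/2}$. All objects depend on $n$, and
``bounded'' means bounded uniformly in $n$. By A2 and A3,
\begin{equation}\label{form}
w_{ia}=\beta^a_i\ep_i+g^a_{ii}\eta_i+2\ep_i\sum_{j<i}g^a_{ij}\ep_j,\qquad
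\sum_iEw_iw_i^\tau=nI_p,
\end{equation}
where the $\beta_i^a$ are bounded and the matrices $(g^a_{ij})$ are symmetric with
bounded absolute row sums. Put $S=h\sum w_i$.

By A5 we may assume that there are variables $\chi_i\in\{0,1\}$ such that the pairs
$Z_i=(\ep_i,\chi_i)$ are i.i.d., $P(\chi_i=1)>0$, and $\ep_i$ is uniform on $[s_0,s_1]$
given $\chi_i=1$. Let $\cF_i=\sigma(Z_1,\dots,Z_i)$.

For a polynomial $f$ in $Z_1,\dots,Z_n$, let $[f]$ be the sum of the absolute values of
its coefficients. Let $[f]_j$ be the same sum over the monomials that involve $Z_j$. Call
a family $(f_i)_{i\le n}$ {\it local} if its degrees, $\max_i[f_i]$ and
$\max_j\sum_i[f_i]_j$ are bounded. The members of a local family are bounded in every
$L^q$, $q<\infty$. Define
\[
\cP=\Big\{\sum_if_i:\ (f_i)\text{ local}\Big\},\qquad\cU=\{h(F-EF):\ F\in\cP\},
\]
and let $\cA$ be the algebra generated by $\cU$ and the bounded nonrandom sequences. By
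(\ref{form}), $(w_{ia})_i$ is local and $S\in\cU^p$. We often use that
\begin{equation}\label{split}
F\in\cP\quad\Longrightarrow\quad h^2F=h^2EF+hU,\quad\text{with $h^2EF$ bounded and
$U\in\cU$.}
\end{equation}
Let $F^{(i)}$ be $F$ with $Z_i$ replaced by an independent copy $Z_i'$, and let $E'$
integrate over that copy. Put
\[
D_iF=F^{(i)}-F,\qquad\Delta_iF=E(F|\cF_i)-E(F|\cF_{i-1}),\qquad
\partial_i=\partial/\partial\ep_i .
\]

\begin{lemm}\label{l2}
Let $F,F_1,\dots,F_r\in\cP$, with $r$ fixed.

(a) Termwise sums and products of local families are local. The families
$(\partial_iF)$, $(\Delta_iF)$ and $(E'\prod_lD_iF_l)$ are local.

(b) $\cum(F_1,\dots,F_r)=O(n)$.

(c) The elements of $\cA$ are bounded in every $L^q$, $q<\infty$. The mean of a product
of $r$ elements of $\cU$ is $O(h)$ for odd $r$. For even $r$ it is within $O(h^2)$ of the
corresponding moment of centred normal variables with the same covariances.
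\end{lemm}

\pf{Proof} (a) For products use $[fg]\le[f][g]$ and $[fg]_j\le[f]_j[g]+[f][g]_j$. Let
$f_i$ be the sum of the terms of $F$ that involve $Z_i$. This family is local, because
$[f_i]=[F]_i\le C$ and $\sum_i[f_i]_j\le\deg(F)[F]_j$. The operators $\partial_i$,
$\Delta_i$ and $D_i$ give the same result on $F$ as on $f_i$. Locality is kept if each
monomial loses some factors and is multiplied by a bounded number. This covers
differentiation and conditional expectation. It also shows that $D_iF$ is a polynomial in
$Z_i'$ whose coefficients are local families, which gives the last assertion.

(b) Expand each $F_l$ in monomials. The joint cumulant of $r$ monomials is bounded. It
vanishes unless the graph joining two monomials when they share some $Z_j$ is connected.
Fix a spanning tree on $\{1,\dots,r\}$ rooted at $1$, and sum the absolute coefficients
from the leaves inwards. Given its parent, the vertex $l$ contributes at most
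$C\max_j[F_l]_j\le C$. The root contributes $[F_1]\le Cn$. The number of trees depends
only on $r$.

(c) Elements of $\cU$ are centred, and by (b) their joint cumulants of order $r\ge2$ are
$O(h^{r-2})$. Now express moments in terms of cumulants. \eop

Call $R$ {\it regular} if $R=S+hH$ for some $H\in\cA^p$. Let $\He_\nu$ be the Hermite
polynomial with multi-index $\nu$. For functions of $t\in R^p$, write $f\approx_Ng$ if
$|f(t)-g(t)|\le Ch^N(1+|t|)^C$ for all $t$, where $C$ may depend on $N$.

\begin{lemm}\label{l3}
If $R$ is regular and $N\ge1$, then for every sufficiently large $d$,
\[
Ee^{\ii t^\tau R}\approx_Ne^{-|t|^2/2}\sum_{|\nu|\le d}\frac{E\He_\nu(R)}{\nu!}
(\ii t)^\nu .
\]
\end{lemm}

\pf{Proof} Put $\phi(t)=Ee^{\ii t^\tau S}$. The letter $P$ denotes polynomials in $t$
with bounded degrees and coefficients. We first show that for all $H\in\cA$ and $N\ge0$
there is such a $P$ with
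\begin{equation}\label{rec}
E(He^{\ii t^\tau S})\approx_NP(t)\phi(t).
\end{equation}
It is enough to take $H=U_1\cdots U_r$, with $U_l=h(F_l-EF_l)$ and $F_l\in\cP$. We use
induction on $N+r$, the cases $N=0$ and $r=0$ being trivial.

Let $G=U_2\cdots U_re^{\ii t^\tau S}$. The variable $G^{(i)}$ does not involve $Z_i$, and
$\Delta_iF_1$ integrates to zero over $Z_i$. Hence
\[
E(U_1G)=-h\sum_iE\{\Delta_iF_1\,(G^{(i)}-G)\},\qquad
G^{(i)}=e^{\ii t^\tau S}e^{\ii ht^\tau D_i(S/h)}\prod_{l\ge2}(U_l+hD_iF_l).
\]
The coordinates of $S/h$ lie in $\cP$. Expand the second exponential through degree $N$.
By H\"older's inequality the remainders contribute at most
$Chn(h|t|)^{N+1}=Ch^N|t|^{N+1}$. By Lemma \ref{l2}(a), what is left is a finite linear
combination of terms
\[
t^\nu h^{1+j}E(F^*H^*e^{\ii t^\tau S}).
\]
Here $j\ge1$ is the number of factors $D_i$, $F^*\in\cP$, and $H^*$ is a product of at
most $r-1$ of the $U_l$. By (\ref{split}),
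$h^{1+j}F^*=h^{j-1}(h^2EF^*)+h^jU^*$ with $U^*\in\cU$. The first part has fewer than $r$
factors from $\cU$. The second has at most $r$ such factors and gains a power of $h$. The
induction hypothesis applies to both, and (\ref{rec}) follows.

Take $H=S_a$ in this calculation. We have
\[
-\sum_iE(\Delta_iS_a\,D_iS_b)=\sum_iE(\Delta_iS_a\,S_b)=ES_aS_b=1(a=b),
\]
so the terms that carry no power of $h$ add up to $\ii t_a\phi(t)$. Thus
$\nabla\phi(t)\approx_N\{-t+hP(t)\}\phi(t)$ for a vector $P$. Integration along a ray
gives
\[
\phi(t)\approx_Ne^{-|t|^2/2}+h\int_0^1e^{-(1-s^2)|t|^2/2}\,t^\tau P(st)\phi(st)\,ds .
\]
This integral operator maps $e^{-|t|^2/2}$ times a polynomial to a function of the same
form, and it preserves polynomial bounds. Substituting the relation into itself $N$
times, we get $\phi\approx_Ne^{-|t|^2/2}P$. For $R=S+hH$, expand $e^{\ii ht^\tau H}$ and
apply (\ref{rec}) to each term. As $N$ is arbitrary,
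$Ee^{\ii t^\tau R}\approx_{N+1}e^{-|t|^2/2}P(t)$ for some $P$.

It remains to identify $P$. Let $d\ge\max(1,\deg P)$ and
$g(t)=e^{|t|^2/2}Ee^{\ii t^\tau R}-P(t)$. On the unit ball $g=O(h^{N+1})$, and its
derivatives of each order are bounded. Its Taylor polynomial of degree $(N+1)d$ is
therefore $O(h^{N+1})$ on $|t|\le h^{1/d}$. By rescaling and the equivalence of norms on
polynomials of a given degree, its coefficients of degree at most $d$ are $O(h^N)$. So
$P$ may be replaced by the Taylor polynomial of degree $d$ of
$e^{|t|^2/2}Ee^{\ii t^\tau R}$, which is the sum in the lemma. \eop

\begin{lemm}\label{l4}
If $R$ is regular, then $|Ee^{\ii t^\tau R}|\le C_j(|t|^{-1}+h)^j$ for all $j\ge1$ and
$t\ne0$.
\end{lemm}

\pf{Proof} Put $\psi_i=\chi_i(\ep_i-s_0)(s_1-\ep_i)$, which is nonnegative, and
\[
\cD_aG=\sum_i\psi_i\,\partial_iS_a\,\partial_iG,\qquad
L_a=\sum_i\partial_i(\psi_i\,\partial_iS_a).
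\]
Since $\psi_i$ vanishes at $s_0$ and $s_1$, integration by parts on $\{\chi_i=1\}$ gives
$E\cD_aG=-E(GL_a)$ for smooth $G$ that, with its gradient, has polynomial growth. In
particular $EL_a=0$, so $L_a\in\cU$ by Lemma \ref{l2}(a). The same lemma gives
$\cD_aU\in h^2\cP$ for $U\in\cU$. By (\ref{split}) and the product rule, $\cD_a$ maps
$\cA$ into $\cA$, and
\[
\cD_aR_b=\Gamma_{ab}+hH_{ab},\qquad\Gamma_{ab}=E\cD_aS_b,\quad H_{ab}\in\cA .
\]

The symmetric matrix $\Gamma$ is uniformly positive definite. Indeed, for a unit vector
$l$ put $\beta_i=\sum_al_a\beta_i^a$ and $g_{ij}=\sum_al_ag_{ij}^a$. Then
\begin{align*}
l^\tau\Gamma l&=\frac1n\sum_i\Big\{E\psi_i(\beta_i+2g_{ii}\ep_i)^2
+4\sigma^2E\psi_i\sum_{j\ne i}g_{ij}^2\Big\}\\
&\ge\frac cn\sum_i\Big(\beta_i^2+\sum_jg_{ij}^2\Big)\ge c'\Var(l^\tau S)=c'.
\end{align*}
Now integrate by parts with $G=He^{\ii t^\tau R}$, $H\in\cA$:
\[
\ii(\Gamma t)_aE(He^{\ii t^\tau R})=-E\{(\cD_aH+HL_a)e^{\ii t^\tau R}\}
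-\ii h\sum_bt_bE(HH_{ab}e^{\ii t^\tau R}).
\]
Thus $|E(He^{\ii t^\tau R})|\le C(|t|^{-1}+h)\max|E(H'e^{\ii t^\tau R})|$, where $H'$
runs over finitely many elements of $\cA$ that do not depend on $t$. Start from $H=1$ and
iterate $j$ times. \eop

\begin{lemm}\label{l5}
Let $R$ be regular and $M\ge1$. For every sufficiently large $d$, uniformly in $x\ge0$,
\[
P(|R|^2\le x)=F_p(x)+\sum_{j=1}^dc_j(R)F_p^{[j]}(x)+O(h^M),\qquad
c_j(R)=\sum_{|\nu|=j}\frac{E\He_{2\nu}(R)}{2^j\nu!}.
\]
\end{lemm}

\pf{Proof} Let $Z$ be an independent $N(0,I_p)$ vector, with density $\varphi$. Put
$g=\varphi\sum_{|\nu|\le2d}E\He_\nu(R)\He_\nu/\nu!$. By Lemma \ref{l3} with $N=M+2$, the
Fourier transforms of $g$ and of the law of $R+h^{M+1}Z$ differ by at most
$Ch^{M+2}(1+|t|)^C$. Choose $\delta>0$ with $\delta(C+p)\le1/2$. The integral of the
absolute difference over $|t|\le n^\delta$ is $O(h^{M+1})$. By Lemma \ref{l4}, its
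integral over $|t|>n^\delta$ is at most $C_j(n^{-\delta}+h)^jh^{-(M+1)p}$ plus a Gaussian
tail, and this is $O(h^{M+1})$ for large $j$.

Hence the density of $R+h^{M+1}Z$ is uniformly within $O(h^{M+1})$ of $g$. The ball of
radius $n^\delta$ has volume $O(h^{-1})$. By Lemma \ref{l2}(c), both this density and
$|g|$ have mass $O(h^M)$ outside it. So their $L^1$ distance is $O(h^M)$. Next,
$P(|h^{M+1}Z|>h^M)=O(h^M)$, and the integral of $g$ over a centred ball is uniformly
Lipschitz in the radius. Therefore
\[
P(|R|^2\le x)=\int_{|y|^2\le x}g(y)\,dy+O(h^M).
\]
Multi-indices with an odd entry contribute nothing to the integral. For $|\nu|=j$,
\[
E\Big\{e^{-s|Z|^2}\frac{\He_{2\nu}(Z)}{(2\nu)!}\Big\}
=\frac{(1+2s)^{-p/2}}{2^j\nu!}\Big(\frac1{1+2s}-1\Big)^j,
\]
which is the Laplace--Stieltjes transform of $F_p^{[j]}/(2^j\nu!)$. \eop

\subsection{The signed root and the Bartlett correction}

Fix $N\ge6$. Let $\mathbf w_i=(w_i^\nu)_{1\le|\nu|\le N}$ list the monomials in $w_i$, and
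put
\[
\mathbf m=n^{-1}\sum E\mathbf w_i,\qquad T=h\sum(\mathbf w_i-E\mathbf w_i).
\]
Then $\mathbf m$ is bounded and the coordinates of $T$ lie in $\cU$. For a vector $y$
indexed like $T$, let $y_j$ be its block with $|\nu|=j$, so that $T_1=S$. Define
$\vartheta(u)$ and $\Lambda$ by the polynomial identities
\[
\vartheta(u)^\tau(w^\nu)_{1\le|\nu|\le N}=\sum_{j=1}^N\frac{(-1)^{j-1}}j(u^\tau w)^j,
\qquad\Lambda(u,y)=\vartheta(u)^\tau(\mathbf m+y).
\]
Near the origin, $\Lambda(u,y)=u^\tau y_1-|u|^2/2+O(|y||u|^2+|u|^3)$, and $\Lambda$ is
strictly concave in $u$. The implicit function theorem gives an analytic local maximizer
$\hat u(y)=y_1+O(|y|^2)$. The function $\Phi(y)=2\Lambda(\hat u(y),y)$ satisfies
\begin{equation}\label{env}
\Phi(y)=|y_1|^2+O(|y|^3),\qquad\nabla\Phi(y)=2\vartheta(\hat u(y)).
\end{equation}
Both $\Phi$ and $\nabla\Phi$ vanish when $y_1=0$, since then $\hat u(y)=0$. Taylor's
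formula in $y_1$ gives $\Phi(y)=y_1^\tau\Omega(y)y_1$, with $\Omega$ symmetric and
analytic and $\Omega(0)=I_p$. Let $r(y)$ be the Taylor polynomial of degree $N$ of
$\Omega(y)^{1/2}y_1$, and set
\[
R=h^{-1}r(hT).
\]
This vector is regular, and $|r(y)|^2=\Phi(y)+O(|y|^{N+2})$. All neighbourhoods and
constants above are uniform in $n$, because $\mathbf m$ stays in a compact set.

\begin{lemm}\label{l6}
$P\{|\ell_n(\theta)-|R|^2|>h^{N-2}\}=O(h^M)$ for every $M$.
\end{lemm}

\pf{Proof} Take $\delta>0$ with $3\delta(N+1)<1/2$. Outside an event of probability
$O(h^M)$ we have $|T|\le n^\delta$ and $\max|w_i|\le n^\delta$. Then, on the ball
$|u|\le hn^{2\delta}$,
\[
\Big|n^{-1}\sum\log(1+u^\tau w_i)-\Lambda(u,hT)\Big|\le C(hn^{3\delta})^{N+1}=o(h^N).
\]
For large $n$ the ball contains $\hat u(hT)$, and $\Lambda(u,hT)\le-|u|^2/4$ on its
boundary. The concave function $\sum\log(1+u^\tau w_i)$ is thus negative on the boundary
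and zero at the centre, so its maximum is attained inside. Hence
$\ell_n(\theta)=n\Phi(hT)+o(h^{N-2})=|R|^2+o(h^{N-2})$. \eop

The next lemma is a multivariate form, for the present model, of the cumulant bound of
Mykland (1999). Its starting point (\ref{bart}) is his dual likelihood identity. We give
a complete proof.

\begin{lemm}\label{l7}
For each $j\ge1$, the cumulants of order $j$ of $R$ differ from those of $N(0,I_p)$ by
$O(h^{\min(j,N-2)})$. Consequently $E\He_\nu(R)=O(h^{\min(|\nu|,N-2)})$.
\end{lemm}

\pf{Proof} All series in this proof are formal, and expectations are taken coefficient by
coefficient. The sign $\equiv$ means equality up to terms of degree at least $N$.

Let $nK(\zeta)$ be the cumulant series of $\sum(\mathbf w_i-E\mathbf w_i)$. It starts at
degree two, and each coefficient of $K$ is bounded by Lemma \ref{l2}(b). The martingale
property gives $E\prod(1+u^\tau w_i)=1$. Since
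$\prod(1+u^\tau w_i)\equiv\exp\{\vartheta(u)^\tau\sum\mathbf w_i\}$, we obtain
\begin{equation}\label{bart}
\vartheta(u)^\tau\mathbf m+K(\vartheta(u))\equiv0 .
\end{equation}

Now hold $K$ and $r$ fixed and treat $h$ as an indeterminate. The moments of $Y=hT$ are
determined by $E\exp(h^{-2}\zeta^\tau Y)=\exp\{h^{-2}K(\zeta)\}$. For every polynomial
$g$,
\begin{equation}\label{tilt}
E\{e^{h^{-2}\zeta^\tau Y}g(Y)\}=e^{h^{-2}K(\zeta)}E_\zeta\,g(\nabla K(\zeta)+hT'),
\end{equation}
where, under the formal expectation $E_\zeta$, the vector $T'$ has cumulant series
\[
v\mapsto h^{-2}\{K(\zeta+hv)-K(\zeta)-hv^\tau\nabla K(\zeta)\}.
\]
To check (\ref{tilt}), take the generating function $g(Y)=\exp(v^\tau Y/h)$. Note that
the cumulants of $T'$ contain no negative power of $h$.

For $s\in R^p$ consider the equations
\begin{equation}\label{fix}
\zeta=\nabla(s^\tau r)(y),\qquad y=\nabla K(\zeta).
\end{equation}
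Because of the factor $s$, each iteration of (\ref{fix}) determines one more degree. So
there is a unique solution $\zeta(s),y(s)$ without constant term, and any solution in the
sense of $\equiv$ agrees with it in that sense. Put
\[
\Psi(s)=s^\tau r(y)-\zeta^\tau y+K(\zeta),\qquad
q(z)=s^\tau r(y+z)-s^\tau r(y)-\zeta^\tau z .
\]
Apply (\ref{tilt}) to $g(Y)=\exp[h^{-2}\{s^\tau r(Y)-\zeta^\tau Y\}]$, which is a series
in $s$ whose coefficients are polynomials in $Y$. This gives
\[
\log Ee^{s^\tau R/h}=h^{-2}\Psi(s)+\log E_\zeta\exp\{h^{-2}q(hT')\}.
\]
By (\ref{fix}), $q$ has no constant or linear term in $z$, and it vanishes at $s=0$. So
each coefficient of the last logarithm, as a series in $s$, is a polynomial in $h$. The
coefficients of these polynomials, and those of $\Psi$, are polynomials in finitely many
coefficients of $K$ and $r$, and hence are bounded. Return to $h=n^{-1/2}$ and compare
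terms of degree $j$. The cumulant tensor of $R$ of order $j$ is
\[
h^{j-2}\nabla^j\Psi(0)+O(h^j).
\]
The first assertion therefore follows once we show that $\Psi(s)\equiv|s|^2/2$.

Put $\bar y(u)=\nabla K(\vartheta(u))$. The identity (\ref{bart}) in fact holds through
degree $N$, since $\vartheta$ contains the logarithmic series through that degree.
Differentiating it gives $(\nabla_u\Lambda)(u,\bar y(u))\equiv0$, whence
$\hat u(\bar y(u))\equiv u$. Since $\Cov(S)=I_p$, the series $s(u)=r(\bar y(u))$ has
linear part $u$, so it is an invertible change of variables. With $s=s(u)$, (\ref{env})
gives
\[
\nabla(s^\tau r)(\bar y)\equiv\tfrac12\nabla\Phi(\bar y)\equiv\vartheta(u),\qquad
\tfrac12|s|^2\equiv\Lambda(u,\bar y)=\vartheta(u)^\tau(\mathbf m+\bar y).
\]
By the first relation, $\zeta(s)\equiv\vartheta(u)$ and $y(s)\equiv\bar y(u)$. By the
second and (\ref{bart}),
\[
\Psi(s)\equiv|s|^2-\vartheta(u)^\tau\bar y-\vartheta(u)^\tau\mathbf m\equiv|s|^2/2 .
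\]
Finally, $\sum_\nu E\He_\nu(R)s^\nu/\nu!=\exp\{\log Ee^{s^\tau R}-|s|^2/2\}$, which gives
the second assertion. \eop

\begin{lemm}\label{l8}
$E|R|^2=p+p\kappa_n/n+O(n^{-2})$. As a function of $\mu$, $\kappa_n$ and its derivatives
of each order are bounded on a fixed neighbourhood of the true value.
\end{lemm}

\pf{Proof} Repeated indices $a,b,c,d$ are summed. Write the coordinates of $y$ as
$y_a,y_{ab},y_{abc},\dots$, and let
$\alpha_{abcd}=n^{-1}\sum Ew_{ia}w_{ib}w_{ic}w_{id}$. Maximizing $\Lambda$ degree by
degree gives
\begin{align*}
\Phi(y)={}&y_ay_a-y_{ab}y_ay_b+\tfrac23(\alpha_{abc}+y_{abc})y_ay_by_c
-\tfrac12\alpha_{abcd}y_ay_by_cy_d\\
&+\sum_c(\alpha_{abc}y_ay_b-y_{ac}y_a)^2+O(|y|^5).
\end{align*}
By Lemma \ref{l2}(c), the terms of $|r|^2$ of degree five or more contribute $O(h^4)$ to
$E|R|^2$. With the same error, the quartic terms may be evaluated as for normal
variables. Let $\langle ab,c\rangle=n^{-1}\cum(\sum_iw_{ia}w_{ib},\sum_iw_{ic})$, and
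define other brackets likewise. Then, up to $O(n^{-1})$, $n(E|R|^2-p)$ equals
\begin{equation}\label{long}
\begin{split}
&\langle ab,ab\rangle-\langle ab,a,b\rangle+2\langle abb,a\rangle-\tfrac32\alpha_{aabb}
+\tfrac23\alpha_{abc}\langle a,b,c\rangle\\
&\quad+\alpha_{aac}\alpha_{bbc}-2\alpha_{aac}\langle bc,b\rangle
+\langle ac,a\rangle\langle bc,b\rangle\\
&\quad+2\alpha_{abc}\alpha_{abc}-4\alpha_{abc}\langle ac,b\rangle
+\langle ac,b\rangle\langle bc,a\rangle .
\end{split}
\end{equation}
A product of coordinates of the $w_i$ has mean zero if its largest index $i$ occurs only
once. With $\pi_n'=n^{-1}\sum_{j<i}E|w_i|^2w_i^\tau w_j$, this gives
\begin{gather*}
\langle ab,c\rangle=\alpha_{abc}+\gamma_{ab,c},\qquad
\langle a,b,c\rangle=\alpha_{abc}+\gamma_{ab,c}+\gamma_{ac,b}+\gamma_{bc,a},\\
\langle abb,a\rangle=\alpha_{aabb}+\pi_n',\qquad
\langle ab,ab\rangle-\langle ab,a,b\rangle=-2\pi_n-2\pi_n' .
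\end{gather*}
Substitution turns (\ref{long}) into the right side of (\ref{kappa}).

The equality of (\ref{long}) and (\ref{kappa}) used only the martingale property. It
therefore holds for all $\mu$ near the true value, because each such $\mu$ is attained,
with the same mean and variance, by adding a small polynomial to the density component on
$[s_0,s_1]$. In terms of the $\omega_i$, (\ref{long}) is a fixed polynomial in the
entries of $(n^{-1}\Sigma_n)^{-1}$ and in cumulants, divided by $n$, of the sums
$\sum_i\omega_i^\nu$. By the proof of Lemma \ref{l2}(b), these normalized cumulants,
including $n^{-1}\Sigma_n$, are polynomials in $\mu$ with bounded degrees and
coefficients. Together with A3, this proves the second assertion. \eop

\pf{Proof of Theorem \ref{t2}} Take $N=2J+4$ and apply Lemma \ref{l5} with $M=2J+2$. By
Lemma \ref{l7}, $a_{jn}=n^jc_j(R)$ is bounded for $j\le J$, and $c_j(R)=O(n^{-J-1})$ for
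$j>J$. This proves (\ref{exp}) with $|R|^2$ in place of $\ell_n(\theta)$. The functions
$F_{p+2l}$ are Lipschitz, so Lemma \ref{l6} transfers it to $\ell_n(\theta)$. By Lemma
\ref{l8}, $c_1(R)=(E|R|^2-p)/2=p\kappa_n/(2n)+O(n^{-2})$. Since
$F_p^{[1]}(x)=-2xf_p(x)/p$, (\ref{exp1}) follows. \eop

\pf{Proof of Theorem \ref{t3}} Take $N=6$ and $0<\delta<1/10$. The coordinates of
$(\hat\mu-\mu)/h$ lie in $\cU$. Outside an event of probability $O(h^4)$, they and $|R|$
are at most $n^\delta$ in absolute value. By Lemma \ref{l8} and Taylor's formula we then
have
\[
\{1+h^2\hat\kappa_n(\theta)\}^{-1/2}
=1-\tfrac12h^2\kappa_n+h^3U+h^4H+O(h^5n^{3\delta})
\]
for some $U\in\cU$ and $H\in\cA$. The vector
$\tilde R=(1-\frac12h^2\kappa_n+h^3U+h^4H)R$ is regular. By Lemma \ref{l6}, the corrected
statistic is within $Ch^4$ of $|\tilde R|^2$ outside an event of probability $O(h^4)$. By
Lemma \ref{l5} with $M=4$, it is enough to prove that $c_j(\tilde R)=O(h^4)$ for each
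$j\ge1$.

Let $f=\He_{2\nu}$ with $|\nu|\ge1$, and let $g(y)=y^\tau\nabla f(y)$, an even
polynomial. Then
\[
Ef(\tilde R)=Ef(R)-\tfrac12h^2\kappa_nEg(R)+h^3E\{Ug(R)\}+O(h^4).
\]
Up to an element of $h^2\cA^p$, $R$ equals $S$ plus $h$ times a vector of quadratic forms
in $T$. Lemma \ref{l2}(c) therefore gives $E\{Ug(R)\}=O(h)$ and $Eg(R)=Eg(Z)+O(h^2)$,
where $Z\sim N(0,I_p)$. By Gaussian integration by parts and orthogonality,
\[
Eg(Z)=E\{(|Z|^2-p)\He_{2\nu}(Z)\}=2\cdot1(|\nu|=1).
\]
Hence $c_1(\tilde R)=c_1(R)-p\kappa_n/(2n)+O(h^4)$, which is $O(h^4)$ by Lemma \ref{l8}.
For $j\ge2$ we get $c_j(\tilde R)=c_j(R)+O(h^4)$, which is $O(h^4)$ by Lemma \ref{l7}.
\eop

\section*{References}

\nh Andrews, D. W. K., 2005, Cross-section regression with common shocks, Econometrica,
73, 1551--1585.

\nh Bally, V. and Caramellino, L., 2016, Asymptotic development for the CLT in total
variation distance, Bernoulli, 22, 2442--2485.

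\nh de Jong, P., 1987, A central limit theorem for generalized quadratic forms, Probab.
Theory Related Fields, 75, 261--277.

\nh DiCiccio, T., Hall, P. and Romano, J., 1991, Empirical likelihood is
Bartlett-correctable, Ann. Statist., 19, 1053--1061.

\nh Gohberg, I. C. and Krein, M. G., 1970, Theory and Applications of Volterra Operators
in Hilbert Space, Providence: American Mathematical Society.

\nh G\"otze, F. and Hipp, C., 1983, Asymptotic expansions for sums of weakly dependent
random vectors, Z. Wahrsch. Verw. Gebiete, 64, 211--239.

\nh Hall, P. and Heyde, C. C., 1980, Martingale Limit Theory and Its Application, New
York: Academic Press.

\nh Jin, F. and Lee, L. F., 2015, On the bootstrap for Moran's $I$ test for spatial
dependence, Journal of Econometrics, 184, 295--314.

\nh Jin, F. and Lee, L. F., 2019, GEL estimation and tests of spatial autoregressive
models, Journal of Econometrics, 208, 585--612.

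\nh Kelejian, H. H. and Prucha, I. R., 2001, On the asymptotic distribution of the Moran
$I$ test statistic with applications, Journal of Econometrics, 104, 219--257.

\nh Lee, L. F., Yang, C. and Yu, J., 2023, QML and efficient GMM estimation of spatial
autoregressive models with dominant (popular) units, Journal of Business \& Economic
Statistics, 41, 550--562.

\nh Mykland, P. A., 1994, Bartlett type identities for martingales, Ann. Statist., 22,
21--38.

\nh Mykland, P. A., 1995, Dual likelihood, Ann. Statist., 23, 396--421.

\nh Mykland, P. A., 1999, Bartlett identities and large deviations in likelihood theory,
Ann. Statist., 27, 1105--1117.

\nh Owen, A. B., 1990, Empirical likelihood ratio confidence regions, Ann. Statist., 18,
90--120.

\nh Pesaran, M. H. and Yang, C. F., 2021, Estimation and inference in spatial models with
dominant units, Journal of Econometrics, 221, 591--615.

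\nh Qin, Y., 2018, Empirical likelihood for linear models with spatial errors,
arXiv:1808.08793.

\nh Qin, Y., 2021, Empirical likelihood for spatial autoregressive models with spatial
autoregressive disturbances, Sankhy\=a A, 83, 1--25.

\nh Robinson, P. M. and Rossi, F., 2014, Improved Lagrange multiplier tests in spatial
autoregressions, Econometrics Journal, 17, 139--164.

\nh Tikhomirov, A. N., 1980, On the convergence rate in the central limit theorem for
weakly dependent random variables, Theory Probab. Appl., 25, 790--809.

\end{document}
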